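\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\osc}{osc}

\title[A super-replication problem and its semi-Lagrangian scheme]{A super-replication problem under gamma constraints: explicit solution and the exact order of a semi-Lagrangian scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the super-replication equation to which Debrabant and Jakobsen applied their linear interpolation semi-Lagrangian (LISL) scheme, and which their error estimates do not cover. Payoffs are assumed bounded and Lipschitz in $\log(1+x)$. On the whole quadrant we reduce the equation to a static moment problem, which is explicit for the put. When the variance is capped, we prove that the implicit LISL scheme on a uniform grid, with $\Delta t=k^2=\Delta x$ and exact data on the cap, has error $O(\Delta x^{1/4})$ in the maximum norm. For the put this order is exact: in a band of small variances the computed price is more than five percent too low. With a Neumann condition on the cap, the order for the put is the same up to a logarithm.
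\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with the Hamilton-Jacobi-Bellman problem
\begin{align}
\inf_{\alpha_1^2+\alpha_2^2=1}\Big\{\alpha_1^2u_t-\tfrac12D^2u[\sigma^\alpha]\Big\}&=0&&\text{in } Q_K=(0,\infty)^2\times(0,K),\label{E}\\
u(t,x,y)&=g(x)&&\text{if } t=0,\ x=0\text{ or }y=0,\label{IV}
\end{align}
where
\[
\sigma^\alpha=\big(\alpha_1x\sqrt y,\ \alpha_2\eta(y)\big),\qquad D^2u[q]=q^\top D^2_{(x,y)}u\,q,
\]
$0<K\le\infty$, and $\eta$ is continuous and positive on $(0,K)$. For $K=\infty$ it describes super-replication under gamma constraints \cite{BBMZ}. The variable $x$ is the price of an asset. Its instantaneous variance $y$ is a martingale whose volatility and correlation with the asset are controls. This volatility is unbounded, and that is why the coefficient of $u_t$ can vanish. On the payoff we assume:
\begin{enumerate}
\item[(A1)] $g$ is bounded on $[0,\infty)$ and $|g(x)-g(x')|\le L|\delta(x,x')|$, where $\delta(x,x')=\log\frac{1+x}{1+x'}$.
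\end{enumerate}
The main example is the put, $g(x)=(1-x)^+$.

Debrabant and Jakobsen \cite{DJ14} solve the put problem with their LISL scheme, taking $K=3$, $\eta(y)=y(3-y)$, stencil parameter $k=\sqrt{\Delta x}$ and $\Delta t=\Delta x$. They observe first order convergence for a smooth solution of the equation with a source term, and point out that their theory does not apply to \eqref{E}. We ask how close such a computation is to the super-replication price. The answer has three parts.
\begin{enumerate}
\item For $K=\infty$ the solution depends only on $x$ and $ty$ and is the value of a static problem (Theorem \ref{thm:exact}). Capping the variance at $3$ lowers the put price at $(t,x,y)=(1,1,3)$ from more than $0.779$ to less than $0.614$.
\item With the above choice of $k$ and $\Delta t$, and exact data on $y=K$, the scheme converges to the capped solution with order $1/4$ (Theorem \ref{thm:upper}). In this result the variable $x$ is not truncated.
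\item For the put the order is no better than $1/4$, even at $t=1$ and whatever bounded values are used on the artificial boundaries (Theorem \ref{thm:lower}).
\end{enumerate}

Bokanowski, Bruder, Maroso and Zidani \cite{BBMZ} proved convergence of a finite difference scheme for \eqref{E}. We know of no earlier rate for any scheme for this equation. The estimates of \cite{Kr,BJ,DJ13,DJ14,JPR,PR} need bounded diffusion coefficients, and for the above parameters the one in \cite{DJ14} has order $1/10$. In \cite{GS} the discount and the reward may be unbounded. An unbounded martingale control also occurs in quantile hedging. For that problem convergence was proved in \cite{BCR}, and every order below $1/8$ was recently obtained in \cite{BNP} for truncated, piecewise constant controls, without a spatial grid.

Let $\cS_K$ be the set of continuous viscosity supersolutions $w\ge g$ of \eqref{E} in $Q_K$. It does not depend on $\eta$, since being a supersolution means that
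\begin{equation}\label{super}
\beta_1^2w_t\ge\tfrac12D^2w\big[(\beta_1x\sqrt y,\beta_2)\big]\qquad\text{for all }\beta\in\R^2.
\end{equation}
As is natural for a super-replication price, we define
\[
u^K=\inf\{w:\ w\in\cS_K\}.
\]
For a continuous function and a fixed $\beta$, a linear inequality such as \eqref{super} holds in the viscosity sense if and only if it holds in distributions \cite{Is}. We use this freely.

\begin{proposition}\label{prop:perron}
Every $w\in\cS_K$ is concave in $y$. If $u^K$ is continuous, then it is a viscosity solution of \eqref{E}.
\end{proposition}
\begin{proof}
Concavity is \eqref{super} for $\beta=(0,1)$. By Perron's argument \cite[Lemmas 4.2 and 4.4]{CIL}, $u^K$ is a supersolution, and a subsolution where $u^K>g$. At a point where $u^K=g$, the concave function $u^K(t,x,\cdot)$ has an interior minimum and is constant. The subsolution inequality then holds with $\alpha=(0,1)$.
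\end{proof}

Below, $C$ and $c$ are positive constants that depend only on $g$, on $K$ and on a time horizon $T$.

\section{The solution on the whole quadrant}
For $x,s\ge0$ let
\[
v(x,s)=\sup\big\{\E g(xZ):\ Z>0,\ \E Z=1,\ \E[-2\log Z]\le s\big\}.
\]
This is the best bound on the price of $g$ that can be deduced from the price of the log contract \cite{Ne}. Such static problems are well studied, see \cite{DOR}, and \cite{AKK} for the related stopping problems with an expectation constraint. The new point is that $v$ solves the dynamic problem \eqref{E}.

\begin{theorem}\label{thm:exact}
Assume that (A1) holds and $K=\infty$. Then
\[
u^\infty(t,x,y)=v(x,ty),
\]
and this is the only bounded continuous viscosity solution of \eqref{E}--\eqref{IV}.
\end{theorem}

\begin{proof}
The function $v$ is bounded, Lipschitz in $x$, and nondecreasing and concave in $s$. We have $|g(xZ)-g(x)|\le C\min(1,|\log Z|)$ and $\min(1,\log^2Z)\le C(Z-1-\log Z)$. Therefore
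\begin{equation}\label{sqrt}
0\le v(x,s)-g(x)\le C\sqrt s,
\end{equation}
and $v$ is continuous.

\emph{Upper bound.} For $p>0$ let $c_p$ be the concave envelope of $g+2p\log$ on $(0,\infty)$. Then
\[
c_p(x)-2p\log x=\sup_{Z>0,\ \E Z=1}\E[g(xZ)+2p\log Z]=\sup_{s\ge0}\{v(x,s)-ps\}.
\]
Since $v(x,\cdot)$ is concave and nondecreasing, it follows that
\begin{equation}\label{dual}
v(x,ty)=\inf_{p>0}\big\{c_p(x)+p(ty-2\log x)\big\}\quad\text{in }Q_\infty.
\end{equation}
The function $ty-2\log x$ satisfies \eqref{super} with equality. So each function in braces is in $\cS_\infty$, and $u^\infty\le v(x,ty)$.

\emph{Lower bound.} Let $w\in\cS_\infty$ and $0<a<b$. Let $A$ be the affine function that agrees with $g$ at $a$ and $b$, and define $h$ by $h''=-2/x^2$, $h(a)=h(b)=0$. If $xZ$ takes only the values $a,b$ and $\E Z=1$, then $\E g(xZ)=A(x)$ and $\E[-2\log Z]=h(x)$. We claim that
\begin{equation}\label{twopoint}
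w(t,x,y)\ge A(x)\qquad\text{if } a<x<b\text{ and }ty\ge h(x).
\end{equation}
Given $\gamma,T>0$, choose $M$ so that $A-\gamma/2-Mh^3\le g$ on $[a,b]$, and put
\[
\phi=A(x)-M\big((h(x)-ty)^+\big)^3-\gamma\Big(1+y+\frac1{T-t}\Big).
\]
The subset of $(0,T)\times(a,b)\times(0,\infty)$ on which $\phi\ge g$ is compact. Hence, if $w<\phi$ somewhere, $w-\phi$ has an interior minimum. At this point take $q=x\sqrt y\,(1,h'(x)/t)$. The function $\zeta=h(x)-ty$ satisfies
\[
D\zeta\cdot q=0,\qquad \zeta_t-\tfrac12D^2\zeta[q]=-y+y=0 .
\]
Thus $\phi_t-\frac12D^2\phi[q]=-\gamma(T-t)^{-2}<0$, contrary to \eqref{super}. So $w\ge\phi$, and $\gamma\to0$ gives \eqref{twopoint}.

Every law with mean $x$ is a mixture of laws with mean $x$ carried by at most two points \cite[Chapter 14]{Ka}. The function $w(t,x,\cdot)$ is concave and bounded below by $g(x)$ on $(0,\infty)$, so it is nondecreasing. Jensen's inequality and \eqref{twopoint} now give $w(t,x,y)\ge\E g(xZ)$ whenever $\E Z=1$ and $\E[-2\log Z]\le ty$. Hence $u^\infty=v(x,ty)$, and this is a solution by Proposition \ref{prop:perron}.

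\emph{Uniqueness.} A bounded continuous solution $w$ is concave, hence nondecreasing, in $y$. So $w\in\cS_\infty$ and $w\ge u^\infty$. If $A\ge c_p$ is affine, then
\[
\phi=A(x)+p(ty-2\log x)+\gamma\Big(x+\log(1+y)+\frac1{T-t}\Big)
\]
is a strict classical supersolution. A positive supremum of $w-\phi$ would be attained at an interior point, which is impossible. Letting $\gamma\to0$ and using \eqref{dual}, we get $w\le u^\infty$.
\end{proof}

On the surface $ty=h(x)$ the asset and its variance are perfectly correlated, and the variance rate is proportional to the expected remaining variance. The same rule appears in Eldan's Skorokhod embedding \cite{El}.

\begin{example}[The put]\label{ex:put}
Let $g(x)=(1-x)^+$, and for $r>0$ set
\[
a=\frac{1-e^{-r}}r,\qquad b=\frac{e^r-1}r,\qquad h_r(x)=2\log\frac xa-\frac{2(x-a)}{ab}.
\]
Since $b/a=e^r$ and $b-a=rab$, $h_r$ is the function $h$ of the proof, and
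\[
\frac1r\Big(\frac xb-1-\log\frac xb\Big)=1-x+\frac1r\Big(\frac xa-1-\log\frac xa\Big).
\]
The function in this identity lies above $g$ and touches it at $a$ and $b$. So the law on $\{a,b\}$ is optimal, that is,
\[
v(x,s)=\frac{(1-a)(b-x)}{b-a}\qquad\text{if } a<x<b\text{ and } h_r(x)=s .
\]
The intervals $[a,b]$ increase strictly from $\{1\}$ to $(0,\infty)$, so each pair $x,s>0$ determines exactly one $r$. As $r\to0$ we have $h_r(1)\sim r^2/4$ and $v\sim r/4$, whence
\begin{equation}\label{atm}
v(1,s)=\big(\tfrac12+o(1)\big)\sqrt s\qquad\text{as }s\to0 .
\end{equation}
For $r=5$ we find $h_r(1)=2.958\dots$ and $v=0.7794\dots$, so $v(1,3)>0.779$.
\end{example}

\section{The capped problem}
From now on $K<\infty$ and $u=u^K$.

\begin{proposition}\label{prop:cap}
Assume that (A1) holds.

\noindent(a) We have $v(x,ty)-\frac yK\osc g\le u\le v(x,ty)$.

\noindent(b) The function $u$ extends continuously to $\overline{Q_K}$ and solves \eqref{E}--\eqref{IV}. It is nondecreasing in $t$ and in $y$, and for $t,t'\le T$
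\begin{equation}\label{mod}
|u(t,x,y)-u(t',x',y')|\le C\big(|t-t'|^{1/2}+|\delta(x,x')|+|\sqrt y-\sqrt{y'}|\big).
\end{equation}

\noindent(c) If $g$ is convex, then $u(t,x,K)$ is the Black-Scholes price $B(t,x)$, the bounded solution of $B_t=\frac K2x^2B_{xx}$ with $B(0,\cdot)=g$.
\end{proposition}

For the put and $K=3$, part (c) gives $u(1,1,3)=0.6135\dots$

\begin{proof}
Let $w\in\cS_K$.

(a) The restriction of $u^\infty$ is in $\cS_K$. Conversely, $\min\{w+\frac yK\osc g,\ \sup g\}$, extended by $\sup g$ for $y\ge K$, is in $\cS_\infty$.

(b) For $\lambda,\tau>0$ the set $\cS_K$ contains
\[
w(t,\lambda x,y)+L|\log\lambda|,\qquad w(t,\lambda x,y)+L|\lambda-1|x,\qquad w(t+\tau,x,y).
\]
This gives $|u_x|\le L\min(1,1/x)$ and monotonicity in $t$. Next consider the function that equals $v(x,ty)$ for $t\le\tau$, and $\min\{v(x,ty),\,w(t-\tau,x,y)+C\sqrt\tau\}$ for $t>\tau$. For large $C$ it equals $v(x,ty)$ up to $t=2\tau$ by \eqref{sqrt}, so it is in $\cS_K$. This gives the estimate in $t$.

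Since $u$ is also bounded and concave in $y$, it extends continuously. It solves \eqref{E}--\eqref{IV} by Proposition \ref{prop:perron} and because $g\le u\le v(x,ty)$.

The inequality $2u_t\ge x^2yu_{xx}$ contains no $y$-derivative, so it holds for each fixed $y$, including $y=K$. Together with $u_t\ge0$ this shows that $u(t,x,K)$, regarded as a function on $Q_K$, is in $\cS_K$. Hence $u\le u(\cdot,\cdot,K)$. Concavity and \eqref{sqrt} now give $0\le u_y\le(u-g)/y\le C/\sqrt y$.

(c) We have $B\in\cS_K$, while $u(\cdot,\cdot,K)$ is a bounded supersolution of the problem for $B$.
\end{proof}

\section{The LISL scheme}
As in \cite{DJ14} we take
\[
\eta(y)=y(K-y),\qquad \Delta t=\Delta x=k^2 .
\]
We assume that $k$ is small and that $K/\Delta x$ is an integer. The nodes are the points $(t,z)=(t,x,y)$ of $\overline{Q_K}$ whose coordinates are multiples of $k^2$. Those in $Q_K$ are called interior, and the others boundary nodes. On the interpolation we assume:
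\begin{enumerate}
\item[(I1)] $\cI\phi(z)$ is a convex combination, with weights independent of $\phi$, of the values of $\phi$ at the vertices of a grid square containing $z$, and $\cI\phi=\phi$ for affine $\phi$.
\end{enumerate}
This covers bilinear interpolation, and linear interpolation after cutting each square along a diagonal. Put
\[
S^\alpha[U](t,z)=\alpha_1^2\big(U(t,z)-U(t-k^2,z)\big)+U(t,z)-\tfrac12\sum_\pm\cI U(t,z\pm k\sigma^\alpha).
\]
The implicit LISL scheme, multiplied by $k^2$, is
\begin{align}
\min_{|\alpha|=1}S^\alpha[U]&=0&&\text{at interior nodes},\label{FD}\\
U&=u&&\text{at boundary nodes}.\label{BC}
\end{align}
The data in \eqref{BC} are $g$ except on $y=K$. For convex $g$ the data there are given by the Black-Scholes formula. A Neumann condition is treated in Corollary \ref{cor:neumann}.

It is convenient to write the average in $S^\alpha[U]$ as $\E U(t,Z)$, with the random node
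\begin{equation}\label{Z}
Z=(X,Y)=z+\vartheta k\sigma^\alpha+\xi .
\end{equation}
Here $\vartheta=\pm1$ with equal probabilities, $\E[\xi\,|\,\vartheta]=0$ and $|\xi_1|,|\xi_2|\le k^2$. Since $Y-y$ is a multiple of $k^2$ and $\E|Y-y|\ge k|\alpha_2|\eta$, we have
\begin{equation}\label{var}
\E(Y-y)^2\ge\max\big\{k^2\alpha_2^2\eta(y)^2,\ k^3|\alpha_2|\eta(y)\big\}.
\end{equation}

\begin{lemma}\label{lem:comp}
Assume that (A1) and (I1) hold.

\noindent(a) Let $\Omega$ be a set of interior nodes with $t\le T$, and let $\min_\alpha S^\alpha[U]\le0\le\min_\alpha S^\alpha[V]$ in $\Omega$. If $U-V$ is bounded above, and $U\le V$ at the nodes outside $\Omega$ that occur in these inequalities, then $U\le V$ in $\Omega$.

\noindent(b) The scheme \eqref{FD}--\eqref{BC} has a unique bounded solution, and
\begin{equation}\label{chord}
g(x)+\tfrac yK\big(u(t,x,K)-g(x)\big)\le U\le\sup g .
\end{equation}

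\noindent(c) There are functions $\psi_0,\psi_1$ on $[0,K]$ with $0\le\psi_0\le C|\log k|$ and $0\le\psi_1\le C$ such that, at interior nodes,
\[
\psi_i(y)-\E\psi_i(Y)\ge k^2\alpha_2^2\Big(\frac k{y+k}\Big)^i,\qquad i=0,1 .
\]
\end{lemma}

\begin{proof}
(a) Otherwise $U-V-\gamma(t+x+\sqrt y)$ has a positive maximum in $\Omega$ for small $\gamma>0$. At this point $S^\alpha$ of the function is nonnegative for all $\alpha$. But it is negative for the $\alpha$ that minimizes $S^\alpha[U]$.

(b) Take the infimum of all supersolutions with values in $[\inf g,\sup g]$ that satisfy \eqref{BC}. It is a supersolution, and it could be lowered at any node where $\min_\alpha S^\alpha>0$. So it is a solution, and it is unique by (a). For $\alpha=(0,1)$ the stencil lies on a vertical grid line, and the minimum principle on this line gives \eqref{chord}.

(c) Let $\Gamma(y,r)\le\eta(r)/K$ be the Dirichlet Green function of $-d^2/dy^2$ on $(0,K)$, and
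\begin{equation}\label{psi}
\psi_i(y)=C_0\int_0^K\frac{\Gamma(y,r)}{\eta(r)(\eta(r)+k)}\Big(\frac k{r+k}\Big)^idr .
\end{equation}
The upper bounds follow by integration. At an interior node $Y\le3y$ and $K-Y\le3(K-y)$. Hence $-\psi_i''\ge c|\psi_i''(y)|$ between $y$ and $Y$. By \eqref{var}, $\E(Y-y)^2\ge\frac12k^2\alpha_2^2\eta(\eta+k)$, and Taylor's formula gives the claim for large $C_0$.
\end{proof}

\section{An error estimate}

\begin{theorem}[Error bound]\label{thm:upper}
Assume that (A1) and (I1) hold, and let $U$ be the bounded solution of \eqref{FD}--\eqref{BC}, where $\Delta t=k^2=\Delta x$. Then for small $\Delta x$
\[
|u-U|\le C\Delta x^{1/4}\qquad\text{at all nodes with }t\le T .
\]
\end{theorem}

The bound on $U-u$ follows from Krylov's regularization method \cite{Kr}. For the other bound one would normally shake the coefficients of the scheme and use Gronwall's lemma. This fails here, because steps with $\alpha_1=0$ take no time. Instead we remove the interpolation by an inf-convolution, whose kernel controls any number of such steps. We then mollify the result and move the difference operator onto the mollifier, so that $\eta$ need not be shaken.

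Throughout the section $\ep=\sqrt k=\Delta x^{1/4}$ and $t\le T+1$. We fix a probability measure $\rho$ with a smooth density supported in $(1,2)^3$. The scheme without interpolation, and with volatility $\kappa$, is
\[
R^{\alpha,\kappa}[W](t,z)=\alpha_1^2\big(W(t,z)-W(t-k^2,z)\big)+W(t,z)-\tfrac12\sum_\pm W\big(t,z\pm k(\alpha_1\kappa x,\alpha_2\eta)\big).
\]
We write $R[W]\ge0$ if this is nonnegative for $t\ge k^2$, $x>0$, $0<y<K$, $|\alpha|=1$ and all $\kappa>0$ with
\begin{equation}\label{kappa}
y\le\kappa^2\le\min(K,e^{2\ep}y).
\end{equation}

\begin{lemma}\label{lem:w}
There is a function $w$ with $u\le w\le u+C\ep$ and $R[w]\ge0$ that satisfies \eqref{mod}. Moreover, $U\le u+C\ep$.
\end{lemma}

\begin{proof}
Extend $u$ by $u(t,x,K)$ for $y>K$. Since $u_t\ge0$, we have in the viscosity sense
\[
\alpha_1^2u_t\ge\tfrac12D^2u[q]\qquad\text{whenever } q_1^2\le\alpha_1^2x^2\min(y,K).
\]
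This is also true on $y=K$, where a function touching $u$ from below also touches $u(\cdot,\cdot,K)$ from below. Let
\[
\tilde u(t,x,y)=\int u\big(t+\ep^2r_0,\ e^{2\ep r_1}(x+\ep)-\ep,\ e^{2\ep r_2}(y+\ep)-\ep\big)\,\rho(dr).
\]
The second and third arguments are at least $e^{2\ep r_1}x$ and $e^{2\ep}y$. So each function under the integral satisfies the same linear inequality whenever $q_1^2\le\alpha_1^2x^2\min(K,e^{2\ep}y)$, and hence so does $\tilde u$.

The function $\tilde u$ is smooth, concave in $y$, and satisfies \eqref{mod}. From \eqref{mod} we also get $|\tilde u-u|\le C\ep$, $|\tilde u_{tt}|\le C\ep^{-3}$, and
\begin{equation}\label{der}
(1+x)|\partial_x^i\partial_y^j\tilde u_x|+\sqrt y\,|\partial_x^i\partial_y^j\tilde u_y|\le C\big(\ep(x+\ep)\big)^{-i}\big(\ep(y+\ep)\big)^{-j},\qquad i+j\le3 .
\end{equation}
Expand $R^{\alpha,\kappa}[\tilde u]$ by Taylor's formula. For the fourth order terms with at least two $x$-derivatives use the bound on $\tilde u_x$ in \eqref{der}, and for the others use the bound on $\tilde u_y$. As $k^2\ep^{-3}=\ep$, the result is
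\[
R^{\alpha,\kappa}[\tilde u]\ge-Ck^2\ep\big(\alpha_1^2+\alpha_2^2\eta^2y^{-3/2}\big)\ge-C\ep\,R^{\alpha,\kappa}[t+\sqrt y].
\]
So $w=\tilde u+C\ep(1+t+\sqrt y)$ has the stated properties.

Finally, $w$ is concave in $y$ and $|w_{xx}|+|w_{xy}|\le C\ep^{-2}$, so $\cI w-w\le Ck^3$. Thus $w+Ck(t+\psi_0)$ is a supersolution of \eqref{FD}, and Lemma \ref{lem:comp}(a) gives $U\le u+C\ep$.
\end{proof}

We now couple the two schemes. For a point $z=(x,y)$ and an interior grid point $z'=(x',y')$, let $Z'$ be the random node \eqref{Z} started from $z'$. Let $Z=z+\vartheta k(\alpha_1\kappa x,\alpha_2\eta(y))$, with the same $\alpha$ and $\vartheta$. We write $\delta=\delta(x,x')$.

\begin{lemma}\label{lem:P}
There is a function $P(z,z')$ with the following properties.

\noindent(a) $P(z,z')\ge c\big(|\delta|+|\sqrt y-\sqrt{y'}|+\ep\big)$ and $P(z',z')\le C\ep$.

\noindent(b) $P$ is $C$-Lipschitz in $\log x$, and changes by at most $C|y-\bar y|^{1/2}$ when $y$ is replaced by $\bar y$ with $|y-\bar y|\le\ep$.

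\noindent(c) If $z'$ is interior, $|\delta|\le1$ and \eqref{kappa} holds, then $\E P(Z,Z')\le(1+Ck^2\alpha_1^2)P(z,z')$.
\end{lemma}

\begin{proof}
Let $d=y-y'$, $\Sigma=y+y'+k$ and $\Lambda=|\log k|$. With constants $C_1,C_2,C_3$ to be chosen, set
\begin{align*}
G&=\delta^2+\frac{d^2}\Sigma+k+C_1k\psi_1(y'),&\Phi&=\sqrt{d^2+k^2}+C_2k\psi_0(y'),\\
\Psi&=\Lambda+\psi_0(y'),&H&=(\Lambda\Phi)^{2/3}\Psi^{1/3},
\end{align*}
and $P=\sqrt G+C_3H$. The smoothing of $|d|$ in $\Phi$ follows an idea of Yamada and Watanabe \cite{YW}.

Part (a) holds because $(\sqrt y-\sqrt{y'})^2\le\max(2d^2/\Sigma,k)\le2G$ and $\Lambda\le\Psi\le C\Lambda$. For (b), note that $|\partial_y\sqrt G|\le\frac32y^{-1/2}$ and that $H$ changes by at most $C\Lambda|y-\bar y|^{2/3}$.

For (c) write $\Delta F=F(Z,Z')-F(z,z')$ and $\cG F=k^{-2}\E\Delta F$. With $a=k\alpha_1\kappa\frac x{1+x}$ and $a'=k\alpha_1\sqrt{y'}\frac{x'}{1+x'}$ we have
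\[
\Delta\delta=\log(1+\vartheta a)-\log\Big(1+\vartheta a'+\frac{\xi_1}{1+x'}\Big),\qquad|a-a'|\le Ck|\alpha_1|\sqrt G .
\]
Hence $|\E\Delta\delta|\le Ck|\alpha_1||a-a'|+Ck^4$ and $\E(\Delta\delta)^2\le C(a-a')^2+Ck^4$. Since $|\delta|\le1$,
\[
\cG\delta^2\le C\alpha_1^2G+Ck^2 .
\]
The increments
\[
\Delta d=\vartheta k\alpha_2d\,(K-y-y')-\xi_2,\qquad\Delta\Sigma=\vartheta k\alpha_2\big(\eta(y)+\eta(y')\big)+\xi_2
\]
have mean zero, and $|\Delta\Sigma|\le\Sigma/2$. They satisfy
\[
\Delta d-\frac d\Sigma\Delta\Sigma=\vartheta k\alpha_2d\Big(\frac{Kk}\Sigma-y-y'+\frac{y^2+y'^2}\Sigma\Big)-\Big(1+\frac d\Sigma\Big)\xi_2=O\big(k^2+k|\alpha_2d|\Sigma\big).
\]
Therefore
\[
\cG\frac{d^2}\Sigma=\frac1{k^2}\,\E\frac{(\Delta d-\frac d\Sigma\Delta\Sigma)^2}{\Sigma+\Delta\Sigma}\le C\frac{k^2}{y'+k}+C\alpha_2^2d^2\Sigma .
\]
The terms $k^2$ and $k^2/(y'+k)$ are at most $C\alpha_1^2k+C\alpha_2^2k^2/(y'+k)$. By Lemma \ref{lem:comp}(c) we can thus choose $C_1$ so that $\cG G\le C\alpha_1^2G+C\alpha_2^2d^2\Sigma$. By concavity of the square root,
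\begin{equation}\label{GG}
\cG\sqrt G\le C\alpha_1^2\sqrt G+C\alpha_2^2|d| .
\end{equation}

Next, $|\Delta d|\le Ck\sqrt{d^2+k^2}$, so Taylor's formula gives $\cG\sqrt{d^2+k^2}\le Ck$. For large $C_2$ we get $\cG\Phi\le C\alpha_1^2\Phi$. Also $\cG\Psi\le-\alpha_2^2$. As $H$ is a concave function of $(\Phi,\Psi)$,
\[
\cG H\le H\Big(\frac{2\cG\Phi}{3\Phi}+\frac{\cG\Psi}{3\Psi}\Big)\le C\alpha_1^2H-c\alpha_2^2\Phi^{2/3}\le C\alpha_1^2H-c\alpha_2^2|d| .
\]
For large $C_3$ this absorbs the last term of \eqref{GG}.
\end{proof}

\begin{lemma}\label{lem:W}
There is a function $W$, defined for grid times $t$ and all $z$, such that $R[W]\ge0$, $W\ge g$, and $W\le U+C\ep$ at the nodes. It is continuous in $z$, and
\begin{align}
|W(t,x,y)-W(t',x',y)|&\le C\ep&&\text{if }|t-t'|\le3\ep^2,\ |\log(x'/x)|\le3\ep,\label{Wtx}\\
|W(t,x,y)-W(t,x,y')|&\le C\ep\sqrt y&&\text{if }e^{-3\ep}y\le y'\le y.\label{Wy}
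\end{align}
\end{lemma}

\begin{proof}
With large constants $\mu$ and $M$, and $z'$ ranging over the spatial grid, let
\[
W(t,z)=\min\Big\{w(t,z),\ \inf_{z'}\big(U(t,z')+Me^{\mu t}P(z,z')\big)\Big\}.
\]
Taking $z'=z$ gives $W\le U+C\ep$ at the nodes. By \eqref{mod}, \eqref{chord} and Lemma \ref{lem:P}(a), we can fix $M$ so that
\begin{equation}\label{Wbd}
g\le W\le u+C\ep,\qquad W(t,x,K)\ge u(t,x,K),
\end{equation}
and so that the expression in the infimum exceeds $w(t,z)$ if $(t,z')$ is a boundary node or $|\delta|>1$.

\emph{Supersolution property.} Where $W=w$, we have $R^{\alpha,\kappa}[W]\ge R^{\alpha,\kappa}[w]\ge0$. Elsewhere the infimum is attained at an interior node $z'$ with $|\delta|\le1$. Use $z'$ as a competitor for $W(t-k^2,z)$, and $Z'$ for $W(t,Z)$. Lemma \ref{lem:P}(c) gives
\[
R^{\alpha,\kappa}[W](t,z)\ge S^\alpha[U](t,z')+Me^{\mu t}\alpha_1^2\big(1-e^{-\mu k^2}-Ck^2\big)P(z,z'),
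\]
which is nonnegative if $\mu$ is large and $k$ is small.

\emph{Regularity in $t$ and $x$.} Continuity in $z$ and the estimate in $x$ follow from Lemma \ref{lem:P}(b). Let $\tau\le3\ep^2$ be a grid time. Then $|U(\cdot+\tau,\cdot)-U|\le C\ep$ at the boundary nodes, by \eqref{mod} and since $g\le U\le u+C\ep$. By comparison this holds at all nodes. The factor $e^{\mu t}$ changes by $O(\ep^2)$, and only nodes with $P\le C$ matter in the infimum. This proves \eqref{Wtx}.

\emph{Regularity in $y$.} Let $f=W(t,x,\cdot)$. By Lemma \ref{lem:P}(b),
\begin{equation}\label{hold}
|f(y)-f(\bar y)|\le C|y-\bar y|^{1/2}\qquad\text{if }|y-\bar y|\le\ep .
\end{equation}
Together with \eqref{Wbd} and \eqref{mod} this gives $\osc_{[0,r]}f\le C\sqrt r$ for all $r\le K$. Since $u$ is nondecreasing in $y$, \eqref{Wbd} also gives $f(K)\ge\max f-C\ep$.

Let $A$ be affine, with $|A'|\le C/\sqrt r$ and $A\le f$ at both ends of an interval $[r',r]\subset[0,K]$. The choice $\alpha=(0,1)$ shows that $2f(y)\ge f(y+k\eta)+f(y-k\eta)$. So the largest minimum point of $f-A$ on $[r',r]$ lies within $kKr$ of an end. By \eqref{hold},
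\[
f\ge A-C\ep\sqrt r\qquad\text{on }[r',r].
\]
Now let $y,y'$ be as in \eqref{Wy}. Taking for $A$ the chord of $f$ over $[0,y]$, we get $f(y')\ge f(y)-C\ep\sqrt y$. For the reverse inequality take the chord over $[y',2y]$ if $y\le K/2$, and the constant $f(y')-C\ep$ over $[y',K]$ otherwise.
\end{proof}

The next lemma allows us to mollify a second difference whose step varies from point to point.

\begin{lemma}\label{lem:step}
Let $O=(\frac12,\frac52)^2$, let $\Theta$ be smooth with support in $[\frac34,2]^2$, and let $F:O\to\R^2$ be smooth with $\|F\|_{C^5}\le\lambda$, where $\lambda$ is small. If $f$ is bounded and continuous on $O$, then $J(s)=\int\Theta(\zeta)f(\zeta+sF(\zeta))\,d\zeta$ is in $C^4([-1,1])$, and
\[
|J^{(n)}|\le C\lambda^n\|\Theta\|_{C^4}\osc_Of,\qquad1\le n\le4 .
\]
\end{lemma}
\begin{proof}
Let $F_1=F/\lambda$. For $|\tau|\le\lambda$ the map $\mathrm{id}+\tau F_1$ is a diffeomorphism of $O$ onto its image, and sends the support of $\Theta$ into $O$. A change of variables gives $J(s)=\int f\,\theta_{s\lambda}$, where
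\[
\theta_\tau=\frac{\Theta}{\det(I+\tau DF_1)}\circ(\mathrm{id}+\tau F_1)^{-1}.
\]
We have $|\partial_\tau^n\theta_\tau|\le C\|\Theta\|_{C^4}$ and $\int\partial_\tau^n\theta_\tau=0$ for $1\le n\le4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:w} it remains to show $u\le U+C\ep$. Extend $W$ to be constant in time on each interval $[nk^2,(n+1)k^2)$. This preserves $R[W]\ge0$. For $-k^2\le t<T+\frac12$, $x>0$ and $0<y<K$ let
\[
\widetilde W(t,z)=\int W(t',z')\,\rho(dr),\qquad t'=t+\ep^2r_0,\quad z'=(x',y')=(e^{-\ep r_1}x,\,e^{-\ep r_2}y).
\]
This function is smooth. By \eqref{Wtx} and \eqref{Wy}, $|\widetilde W_{tt}|\le C\ep^{-3}$, and $|\widetilde W-W|\le C\ep$ for $t\ge0$.

Fix $(t,z)$ with $t>0$ and a unit vector $\beta$. Define
\[
q(z')=(\beta_1\sqrt y\,x',\ \beta_2y'),\qquad\ell(y')=k\Big(\beta_1^2+\frac{\beta_2^2}{(K-y')^2}\Big)^{-1/2}.
\]
At $(t',z')$ we may take $\kappa=\sqrt y$ and $\alpha=\frac\ell k\big(\beta_1,\frac{\beta_2}{K-y'}\big)$. Then $R[W]\ge0$ reads
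\begin{equation}\label{ineq}
\beta_1^2\,\frac{W(t',z')-W(t'-k^2,z')}{k^2}\ge\frac{W(t',z'+\ell q)-2W(t',z')+W(t',z'-\ell q)}{2\ell^2}.
\end{equation}
Integrate with respect to $\rho$. The left side becomes $\beta_1^2(\widetilde W_t+O(\ep))$. The right side becomes $\frac12(J(1)-2J(0)+J(-1))$, where
\[
J(s)=\int\ell^{-2}\,W(t',z'+s\ell q)\,\rho(dr).
\]

For each $r_0$ we apply Lemma \ref{lem:step} in the affine coordinates $\zeta=\big(\frac{x-x'}{\ep x},\frac{y-y'}{\ep y}\big)$. On $O$ we have $K-y'=K-y+\ep y\zeta_2\ge\ep y/2$. Hence, if $\ell_0$ is the value of $\ell$ at the centre of $O$, both $\ell/\ell_0$ and $\ell_0/\ell$ are bounded in $C^5(O)$, uniformly in $z$, $\beta$ and $k$. Also $\ell_0\le Ck$. The displacement is
\[
F=-\frac\ell\ep\big(\beta_1\sqrt y\,(1-\ep\zeta_1),\ \beta_2(1-\ep\zeta_2)\big).
\]
So the lemma applies with $\lambda=C\ell_0/\ep\le C\ep$ and $\|\Theta\|_{C^4}\le C\ell_0^{-2}$, and then $\lambda^4\|\Theta\|_{C^4}\le Ck^2\ep^{-4}=C$.

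We split $W(t',x',y')$ into $W(t',x',y')-W(t',x',y)$ and $W(t',x',y)$. The first part has oscillation at most $C\ep\sqrt y$ by \eqref{Wy}. The second has oscillation at most $C\ep$ and does not depend on $\zeta_2$. For this part we may drop the second component of $F$, which gains a factor $\beta_1^4$. Thus
\[
|J^{(4)}|\le C\ep(\sqrt y+\beta_1^4).
\]
Moreover $J''(0)=D^2\widetilde W(t,z)[q(z)]$. For smooth $W$ this holds because the factors $\ell^2$ cancel, and the dilation taking $z$ to $z'$ takes $q(z)$ to $q(z')$. For continuous $W$ it follows by uniform approximation. So \eqref{ineq} yields
\[
\beta_1^2\widetilde W_t-\tfrac12D^2\widetilde W\big[(\beta_1x\sqrt y,\beta_2y)\big]\ge-C\ep\big(\beta_1^2+\beta_2^2\sqrt y\big).
\]
The same operator applied to $t+\sqrt y$ gives $\beta_1^2+\frac18\beta_2^2\sqrt y$, and $\widetilde W\ge g-C\ep$. Consequently
\[
\min\Big\{\widetilde W+C\ep(1+t+\sqrt y)+\frac\ep{T+\frac12-t},\ \sup g\Big\},
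\]
extended by $\sup g$ for $t\ge T+\frac12$, belongs to $\cS_K$. At interior nodes with $t\le T$ we conclude that $u\le W+C\ep\le U+C\ep$.
\end{proof}

\section{The exact order for the put}
When $y\ll\sqrt{\Delta x}$, the vertical leg $k\eta(y)$ of the stencil is much shorter than a grid cell. By \eqref{var} most of the motion in $y$ then comes from the interpolation. The scheme cannot produce the perfect correlation that was used in the proof of Theorem \ref{thm:exact}, and it loses a fixed fraction of the price.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $g(x)=(1-x)^+$, assume (I1), and let $1/\Delta x$ be an integer. Let $U$ be defined at the nodes with $t\le1$ and $x\le3$, with $|U|\le M_0$. Suppose that $U$ satisfies \eqref{IV}, and \eqref{FD} at the interior nodes with $x<2$. There are $c_*,C_*>0$, depending only on $K$, such that for all sufficiently small $\Delta x$
\[
U(1,1,y_0)\le0.47\sqrt{y_0}\qquad\text{and}\qquad u(1,1,y_0)\ge0.499\sqrt{y_0}
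\]
at every node with $C_*\Delta x|\log\Delta x|\le y_0\le c_*\sqrt{\Delta x}$. In particular, the maximal error at $t=1$ is at least $c\,\Delta x^{1/4}$.
\end{theorem}

Nothing but boundedness is required on $x=3$ and $y=K$. For the scheme \eqref{FD}--\eqref{BC}, Theorems \ref{thm:upper} and \ref{thm:lower} give
\[
c\,\Delta x^{1/4}\le\sup_z|u(1,z)-U(1,z)|\le C\Delta x^{1/4}.
\]

\begin{proof}
The bound on $u$ follows from Proposition \ref{prop:cap}(a) and \eqref{atm}. To bound $U$, set
\[
\bar x=\frac{x-1}{\sqrt{y_0}},\qquad\bar y=\frac y{y_0},\qquad\widehat U=\frac{2U+x-1}{\sqrt{y_0}}.
\]
Then $\widehat U$ satisfies \eqref{FD} for $x<2$, and $\widehat U=|\bar x|$ if $ty=0$. For $s>0$ let
\[
\chi(\bar x,s)=\big(\bar x^4+\tfrac32\bar x^2s+\tfrac34s^2\big)^{1/4}\ge|\bar x| .
\]
Differentiation gives
\begin{equation}\label{chi}
\chi_s-\tfrac12\chi_{\bar x\bar x}=\frac{3\bar x^4(2\bar x^2+3s)}{16\chi^7}\ge0,\qquad\chi_{ss}=-\frac{3(\bar x^4+6\bar x^2s+3s^2)}{64\chi^7}<0 .
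\end{equation}
With $\nu=10^{-3}$ we use the barrier $V=V_1+\min\{V_2,1/\nu\}$, where
\[
V_1=\nu(\bar x^2+5t\bar y+\bar y)+C_1\frac{k^2}{y_0}\big(t+\psi_0(y)\big),\qquad V_2=\chi(\bar x,t\bar y+\nu)+\nu\bar y .
\]
We have $V\ge|\bar x|$ everywhere. If $x=0$, $x\ge2$ or $y=K$, then $V\ge c/y_0\ge\widehat U$ for small $\Delta x$. At interior nodes with $x<2$, Lemma \ref{lem:comp}(c) gives
\begin{equation}\label{V1}
S^\alpha[V_1]\ge\nu k^2\alpha_1^2\bar y+(C_1-1)\frac{k^4}{y_0}.
\end{equation}
So $S^\alpha[V]\ge0$ where $V_2\ge1/\nu$, provided $C_1\ge1$.

Consider a node where $V_2<1/\nu$, and let $s=t\bar y+\nu$. Here $|\bar x|\le1/\nu$ and $\bar y\le1/\nu^2$. So $(\bar x,s)$ lies in a fixed compact subset of $\{s>0\}$, and $x=1+o(1)$. All $o(1)$ terms are uniform as $\Delta x\to0$. The random increments of $\bar x$ and $s$ in \eqref{Z} are
\[
p=\vartheta a+\frac{\xi_1}{\sqrt{y_0}},\qquad q=\vartheta b+\frac{t\xi_2}{y_0},\qquad\text{where}\quad a=k\alpha_1x\sqrt{\bar y},\quad b=\frac{tk\alpha_2\eta}{y_0}.
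\]
They have mean zero and are $o(1)$, and $\E p^2=a^2+O(k^4/y_0)$. The second bound in \eqref{var} gives
\[
b^2\le\frac\eta k\,\E q^2\le\frac{Kc_*}{\nu^2}\,\E q^2,\qquad\text{so}\qquad|\E pq|\le\Big(C\sqrt{c_*}\,|a|+\frac{k^2}{\sqrt{y_0}}\Big)(\E q^2)^{1/2}.
\]
On the compact set we have $\chi_{ss}\le-c$. Taylor's formula and Young's inequality give
\begin{align*}
\E\chi(\bar x+p,s+q)-\chi&=\tfrac12\chi_{\bar x\bar x}\E p^2+\chi_{\bar xs}\E pq+\tfrac12\chi_{ss}\E q^2+o(1)\,\E(p^2+q^2)\\
&\le\big(\tfrac12\chi_{\bar x\bar x}+Cc_*+o(1)\big)a^2+C\frac{k^4}{y_0}.
\end{align*}
The time difference contributes $k^2\alpha_1^2\bar y(\chi_s+o(1))$ to $S^\alpha[V_2]$. By \eqref{chi},
\[
S^\alpha[V_2]\ge-\big(Cc_*+o(1)\big)k^2\alpha_1^2\bar y-C\frac{k^4}{y_0}.
\]
For small $c_*$ and large $C_1$, \eqref{V1} now gives $S^\alpha[V]\ge S^\alpha[V_1]+S^\alpha[V_2]\ge0$.

By Lemma \ref{lem:comp}(a), $\widehat U\le V$. For large $C_*$ we obtain
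\[
\frac{2U(1,1,y_0)}{\sqrt{y_0}}\le7\nu+\big(\tfrac34\big)^{1/4}\sqrt{1+\nu}+\frac{CC_1}{C_*}\le0.94 .\qedhere
\]
\end{proof}

Finally we replace the data on $y=K$ by a homogeneous Neumann condition, the type of condition used in \cite{BBMZ,DJ14}.

\begin{corollary}\label{cor:neumann}
Let $g(x)=(1-x)^+$ and assume (I1). The scheme \eqref{FD} with \eqref{IV} and $U(t,x,K)=U(t,x,K-\Delta x)$ has a unique bounded solution, and for small $\Delta x$
\[
|u-U|\le C\Delta x^{1/4}|\log\Delta x|^{1/2}\qquad\text{at all nodes with }t\le T .
\]
\end{corollary}

\begin{proof}
The proofs of comparison and existence in Lemma \ref{lem:comp} carry over, since $\sqrt y$ is strictly increasing. By comparison with the solution of \eqref{FD}--\eqref{BC}, it suffices to prove the estimate on $y=K$, where $u=B$.

Let $\tau=k|\log k|$ and $B^\tau(t,x)=B(t+\tau,x)$. The Black-Scholes formula gives
\[
|B^\tau-B|\le C\sqrt\tau,\qquad0\le(1+x^2)B^\tau_{xx}\le C\tau^{-1/2},\qquad|B^\tau_{tt}|+x^4|B^\tau_{xxxx}|\le C\tau^{-3/2}.
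\]
Therefore
\begin{equation}\label{SB}
S^\alpha[B^\tau]=k^2\alpha_1^2\big(\tfrac12(K-y)x^2B^\tau_{xx}+O(\sqrt\tau)\big)+O(k^4\tau^{-1/2}).
\end{equation}
For $\alpha=(1,0)$ the stencil stays on a horizontal grid line. On $y=K-\Delta x$ we have $S^{(1,0)}[B^\tau]\le Ck^2\sqrt\tau$ and $S^{(1,0)}[U]\ge0$. The comparison argument on this line gives $U\ge B-C\sqrt\tau$ there, and hence on $y=K$.

For the upper bound, \eqref{psi} and $\Gamma(K-k^2,r)\le\frac rK\min(k^2,K-r)$ give $\psi_0(K-k^2)\le Ck|\log k|$. So the function $\psi(y)=\psi_0(y)+yk^{-2}\psi_0(K-k^2)$ is at most $C|\log k|/k$, and it satisfies the discrete Neumann condition. By \eqref{SB} and Lemma \ref{lem:comp}(c),
\[
B^\tau+C\sqrt\tau\,(1+t)+Ck^2\tau^{-1/2}\big(t+\psi(y)\big)
\]
is a supersolution. Hence $U\le B+C\sqrt\tau$.
\end{proof}

\begin{remark}
The upper bounds are proved for a uniform grid with $\Delta t=k^2=\Delta x$, without a source term and without truncation in $x$. The lower bound comes from a layer near $(x,y)=(1,0)$, where $u$ is singular. It does not contradict the first order observed in \cite{DJ14} for a smooth solution, and we have not determined the order away from this layer.
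\end{remark}

\end{document}
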